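# Mercer Substitutes for the Gaussian Matching Kernel: Worst-Case Distortion $n/(\log n)^{2+o(1)}$ in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching kernels compare two images through a one-to-one pairing of their local features, but they are not Mercer. The summation kernel is Mercer, but with $n$ features per image it can overestimate the matching score by a factor $n$. We study how much of this factor a Mercer kernel can remove when the local kernel is Gaussian. In unrestricted feature dimension, the best worst-case factor lies between $cn/\log^2 n$ and $Cn(\log\log n)^{16}/\log^2 n$ for large $n$. For every fixed $\gamma>0$, a factor $n^{1-\gamma}$ is already unavoidable on polynomially many images in dimension $O(\log n)$. Asking only for statistical positiveness does not avoid this loss. For a suitable distribution and polynomially many samples, with high probability every symmetric matrix within that factor of the Gram matrix has a negative eigenvalue.

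## 1 Introduction

An object that is partly hidden, or seen against clutter, can often still be recognized by pairing its local features with those of a reference image. Support vector machines can learn from the resulting scores, but their training problem is only guaranteed to be convex when the Gram matrix is positive semidefinite.

Boughorbel, Tarel and Fleuret [4] compared two kernels for this task. The summation kernel adds the similarities of all pairs of features. It is Mercer, but wrong pairs outnumber right ones. The matching kernel keeps only the paired features and did markedly better in their experiments, but it is not Mercer. They proposed to lower its scale parameter until the Gram matrix is positive with high probability.

We ask how close to the matching kernel any positive substitute can stay. Let $D(n)$ be the best multiplicative factor within which a Mercer kernel can approximate it, for a Gaussian local kernel, at most $n$ features per image and arbitrary dimension. Summation gives $D(n)\le n$. To our knowledge this was the best upper bound, and known counterexamples gave only a constant lower bound. We prove that, for large $n$,

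$$c\,\frac{n}{\log^2 n}\;\le\; D(n)\;\le\; C\,\frac{n(\log\log n)^{16}}{\log^2 n}.$$

So in the worst case the summation kernel can be improved by an unbounded factor, but by no more than $O(\log^2 n)$. The lower bound covers all Mercer kernels, including those designed with knowledge of the data.

We also prove a lower bound $n^{1-\gamma}$, for any fixed $\gamma>0$, in dimension $O(\log n)$ and with all scores at least inverse polynomial. For a suitable distribution it extends to random Gram matrices of polynomial size, even with a ridge. It therefore also limits the statistical approach of [4].

Definitions are in §2. In §3 we review earlier work, then build the hard images and the new kernel. The theorems are derived in §4.

## 2 Comparing Sets of Local Features

Logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 2.1 Images and Matchings

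An *image* is a nonempty multiset of at most $n$ vectors of $\mathbb R^d$, called features. The local kernel is $k(x,y)=e^{-\|x-y\|^2/2\sigma^2}$. For images $\mathcal X=\{x_i\}$ and $\mathcal Y=\{y_j\}$, put

$$K_S(\mathcal X,\mathcal Y)=\sum_{i,j}k(x_i,y_j),\qquad K_M(\mathcal X,\mathcal Y)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}k(x_i,y_j),$$

where $\mathcal M$ ranges over one-to-one matchings. The set of all pairs splits into at most $n$ matchings, so

$$K_M\le K_S\le nK_M. \tag{1}$$

Rescaling the features changes $\sigma$, so a construction for one value of $\sigma$ gives one for every value.

### 2.2 Distortion

A symmetric kernel is *Mercer* if all its Gram matrices are positive semidefinite. On a finite list of images, we allow any positive semidefinite matrix indexed by the list. A kernel $L$ has *distortion at most $D$* on a family of images if, after multiplication by a positive constant,

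$$K_M\le L\le D\,K_M$$

on all pairs from the family, equal pairs included. To define $D(n)$, take the infimum of such $D$ over Mercer kernels on all images in $\mathbb R^d$, and then the supremum over $d$.

The experiments of [4] use greedy, or winner-take-all, matching. Its score lies between $K_M/2$ and $K_M$, so using it changes distortions by a factor of at most 2.

## 3 Mercer Kernels for Matching

### 3.1 Known Kernels and Bounds

That $K_S$ is Mercer follows from Haussler [7]. Vert [21] gave an explicit proof that $K_M$ is not, and Kriege, Giscard and Wilson [13] identified a class of local kernels for which optimal matching is Mercer. Proposed substitutes include the intermediate matching kernel [3], sums of powers of the local kernel [14] and the pyramid match [6]. The approximation guarantee in [6] concerns sums of distances rather than Gaussian similarities.

Multiplicative distortion was introduced for locality sensitive hashing by Chierichetti, Kumar, Panconesi and Terolli [5]. Collision probabilities are Mercer, so our lower bounds also apply to hashing. The probability that a random principal submatrix is positive is bounded in [1, 15] through the Frobenius distance to the positive cone. Those bounds take that distance as given.

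The closest lower bounds are those of Jayaram [8] and of Jayaram, Lin, Mirrokni and Woodruff [9]. They bound the embedding dimension needed to approximate a maximum of inner products additively. Like them, we compare a single vector with a set and reduce to polynomial approximation. Our feature space has unrestricted dimension, however, so the degree bound must come from positivity.

Passing from a matrix factorization to a polynomial of low degree is an idea of Razborov [17], developed by Sherstov [19]. Applying Markov's inequality to the OR function is due to Nisan and Szegedy [16]. Our use of several blocks is modelled on the direct product argument of Klauck, Špalek and de Wolf [12], and weighting Fourier coefficients by noise is familiar from nonembeddability proofs [11].

### 3.2 A Family of Hard Images

We correlate a single feature with a hidden subset of the features of a large image. The matching score is nearly the same for all nonempty subsets. Positivity will force the expected score of a substitute to be close to a polynomial of low degree in the subset, and such a polynomial cannot saturate so quickly.

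Fix integers $N\ge3$, $H\ge1$, $n$ and a real $\Delta$ with

$$\Delta\ge\log N,\qquad N\ge1800\Delta^2,\qquad N^H\le n\le N^{2H}.$$

Set

$$b=\lceil4N^4\Delta^2\log N\rceil,\qquad d=Hb,\qquad \tau=N^{-2},\qquad \lambda=\sigma^{-2}=2N^2\Delta/b.$$

Then $\lambda\tau b=2\Delta$ and $\lambda^2b\le1/\log N\le1$. For $x,y\in\{\pm1\}^d$,

$$k(x,y)=\delta e^{\lambda\langle x,y\rangle},\qquad \delta=e^{-\lambda d}=e^{-2N^2\Delta H}.$$

Split the coordinates into $H$ blocks of length $b$, and let $h(s)$ be the block of coordinate $s$. There are two types of *bare* image.

- For $\xi\in\{\pm1\}^{N\times d}$, the image $\mathcal X_\xi$ has $N^H$ features. Each choice of rows $(i_1,\dots,i_H)$ gives the feature $(\xi_{i_{h(s)},s})_{s\le d}$.
- For $y\in\{\pm1\}^d$, the image $\mathcal Y_y$ has the single feature $y$.

Complete each bare image to exactly $n$ features with its own clutter. Place the clutter so far from all other features that no matching score between distinct members of the list is more than doubled. Call the completed list $\mathcal F$.

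Suppose that a Mercer kernel $L$ has distortion at most $D\le n$ on $\mathcal F$. With $K_M$ and $K_S$ evaluated on the bare images,

$$K_M(\mathcal X_\xi,\mathcal Y_y)\le L(\xi,y)\le2D\,K_M(\mathcal X_\xi,\mathcal Y_y), \tag{2}$$

$$L(\xi,\xi')\le N^{4H}K_S(\mathcal X_\xi,\mathcal X_{\xi'}),\qquad L(y,y')\le N^{4H}k(y,y'). \tag{3}$$

On the diagonal, (3) holds because $L\le Dn\le N^{4H}$ and $K_S\ge1$.

We recall a classical inequality.

**Theorem.** *V. A. Markov's inequality (see [18]). If a polynomial of degree at most $m$ is bounded in modulus by 1 on $[-1,1]$, its $j$-th derivative is bounded there by $m^{2j}/(1\cdot3\cdots(2j-1))$.*

After rescaling, if $p(u)=\sum_{j\le m}p_ju^j$ satisfies $|p|\le B$ on $[0,\theta]$, then

$$|p_j|\le B\,\theta^{-j}\frac{(2m)^{2j}}{(2j)!}. \tag{4}$$

We also use Hoeffding's lemma: a random sign $\varepsilon$ satisfies $Ee^{t\varepsilon}\le e^{tE\varepsilon+t^2/2}$.

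**Lemma 1.** *Let $L$ be a Mercer kernel with distortion at most $D\le n$ on $\mathcal F$, and put $\varphi(u)=1-(1-e^{-\Delta})(1-u)^N$. There is a polynomial $p$ of degree at most $15\Delta H$ such that*

$$\tfrac12\varphi(u)^H\le p(u)\le3De^{3H/2}\varphi(u)^H\qquad(0\le u\le1).$$

*Proof.* For a pattern $a\in\{0,1\}^{H\times N}$, put $\eta_s(\xi)=\sum_i a_{h(s),i}\,\xi_{i,s}$. Since $|\eta_s|\le N$ and $\eta_s$ has mean zero, the following are probability densities with respect to the uniform measures:

$$P_a(\xi,y)=\prod_s\Big(1+\frac\tau2\eta_s(\xi)y_s\Big),$$

$$P'_a(\xi,\xi')=\prod_s\big(1+\tau\eta_s(\xi)\eta_s(\xi')\big),\qquad P''(y,y')=\prod_s(1+\tau y_sy'_s).$$

Under each of them, different coordinates $s$ are independent.

*Images of different types.* Let $W_{h,i}=\sum_{s:h(s)=h}\xi_{i,s}y_s$, so that

$$K_M(\mathcal X_\xi,\mathcal Y_y)=\delta\prod_h\max_ie^{\lambda W_{h,i}}.$$

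Under $P_a$, the sign $\xi_{i,s}y_s$ has mean $\tau a_{h(s),i}/2$. Hence $\lambda EW_{h,i}=\Delta a_{h,i}$. Write $\bar a_h=\max_ia_{h,i}$ and $\nu=\log N\ge1$. Jensen's inequality and Hoeffding's lemma give

$$e^{\Delta\bar a_h}\le E\max_ie^{\lambda W_{h,i}}\le\Big(\sum_iEe^{\nu\lambda W_{h,i}}\Big)^{1/\nu}\le e^{3/2}e^{\Delta\bar a_h}.$$

Let $Z(a)$ be the number of blocks with $\bar a_h=0$, and define $f(a)=\delta^{-1}e^{-\Delta H}E_{P_a}L(\xi,y)$. By (2),

$$e^{-\Delta Z(a)}\le f(a)\le2De^{3H/2}e^{-\Delta Z(a)}. \tag{5}$$

*Images of the same type.* Under $P'_a$ each sign $\xi_{i,s}\xi'_{j,s}$ has mean at most $\tau$, and under $P''$ so does $y_sy'_s$. Each local similarity therefore has expectation at most

$$\delta e^{\lambda\tau d+\lambda^2d/2}\le\delta e^{3\Delta H}.$$

There are at most $N^{2H}$ pairs of features, and $N\le e^\Delta$. By (3), both $E_{P'_a}L$ and $E_{P''}L$ are at most $\delta e^{9\Delta H}$.

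*Positivity.* Write $L$ as the Gram matrix of vectors $\Phi(\xi)$ and $\Phi(y)$. For each set $T$ of coordinates define, with uniform expectations,

$$A_T(a)=E_\xi\Big[\Phi(\xi)\prod_{s\in T}\eta_s(\xi)\Big],\qquad B_T=E_y\Big[\Phi(y)\prod_{s\in T}y_s\Big].$$

The vector $A_T(a)$ is a polynomial in $a$ of degree at most $|T|$. Expanding the three densities gives

$$\sum_T\tau^{|T|}\|A_T(a)\|^2=E_{P'_a}L,\qquad\sum_T\tau^{|T|}\|B_T\|^2=E_{P''}L,$$

$$f(a)=\delta^{-1}e^{-\Delta H}\sum_T(\tau/2)^{|T|}\langle A_T(a),B_T\rangle.$$

Let $m=\lfloor15\Delta H\rfloor\ge1+13\Delta H$, and let $\tilde f$ keep the terms with $|T|\le m$. By Cauchy–Schwarz and (5),

$$|f(a)-\tilde f(a)|\le2^{-m}e^{8\Delta H}\le\tfrac12e^{-\Delta H}\le\tfrac12f(a).$$

Finally, give $a$ independent Bernoulli entries of mean $u$. Then $p(u)=E\tilde f(a)$ is a polynomial of degree at most $m$, and $Ee^{-\Delta Z(a)}=\varphi(u)^H$. Averaging (5) proves the claim. □

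**Proposition 1.** *If a Mercer kernel has distortion at most $D$ on $\mathcal F$, then for every integer $1\le J\le H$,*

$$\frac1D\le(10^6\Delta^2)^H\big(N^{-J}+e^{-\Delta(H-J+1)}\big). \tag{6}$$

*Proof.* If $D>n$, this follows from $N^J\le n$. Otherwise take $p$ from Lemma 1 and set $B=3De^{3H/2}$. We have $\varphi(u)\le\min(1,Nu+e^{-\Delta})$ and $\varphi(1/N)\ge1/2$. Thus $p(1/N)\ge2^{-H-1}$, while

$$|p|\le B\ \text{ on }[0,1],\qquad |p|\le B(2e^{-\Delta})^H\ \text{ on }[0,e^{-\Delta}/N].$$

Put $\mu=900\Delta^2$. For $m\le15\Delta H$,

$$\frac{(2m)^{2j}}{(2j)!}\le\mu^j\frac{H^{2j}}{(2j)!}\le\mu^je^H.$$

Applying (4) on both intervals gives

$$|p_j|N^{-j}\le Be^H\mu^j\min\big(N^{-j},\,2^He^{-\Delta(H-j)}\big).$$

Use the first bound for $j\ge J$ and the second for $j<J$. Since $N\ge2\mu$ and $\mu e^\Delta\ge2$, each geometric sum is at most twice its largest term. Therefore

$$2^{-H-1}\le p(1/N)\le2B(2e\mu)^H\big(N^{-J}+e^{-\Delta(H-J+1)}\big).$$

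This gives (6), because $12(4e^{5/2}\mu)^H\le(10^6\Delta^2)^H$. □

### 3.3 A Damped Summation Kernel

To improve on $K_S$, we reduce the weight of a pair when one of its features has many comparable partners. Such reweighting is used against bursty features in image retrieval [10]. The difficulty here is to preserve both positivity and the inequality $L\ge K_M$.

Let $t$ be an integer larger than a suitable absolute constant, and set

$$G=2^{t/2},\quad\rho=\frac12+\frac1t,\quad\alpha=\frac1\rho,\quad r=\lceil24t\sqrt G\rceil,\quad g=8t^3,\quad m=2rtg.$$

Then $3/2\le\alpha<2$, $\sum_{s\ge1}s^{-\alpha}\le3$ and $m\le400t^5\sqrt G$. The damping is based on

$$q(\zeta)=\prod_{s=1}^r(1-\zeta s^{-\alpha}).$$

This truncates a classical canonical product of order $\rho$ (see [2, 20]). Since $\rho>1/2$, that product decays in a thin sector around the positive axis. We need a uniform version of this fact.

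**Lemma 2.** *For $0\le z\le2G$ and $\zeta(z)=z+\mathrm i(1+z)/t$, we have $|q(\zeta(z))|\le Ct\,e^{-\sqrt z/t}$.*

*Proof.* Write $\zeta=\zeta(z)$. If $z\le1$, then $|q(\zeta)|\le e^{3|\zeta|}\le e^6$, which suffices.

Let $z\ge1$ and $\vartheta=\arg\zeta$. Then $1/t\le\tan\vartheta\le2/t$ and $z^\rho\le3\sqrt G\le r/(8t)$.

Consider $\beta(s)=\log|1-\zeta s^{-\alpha}|$ for real $s>0$. The function $|1-\zeta w|^2$ is a convex quadratic in $w$, with minimum $\sin^2\vartheta$. So $\beta$ decreases up to $s_0=(|\zeta|/\cos\vartheta)^\rho\le r$ and increases afterwards, and $\beta\ge-\log(2t)$.

Bound $\beta(s)$ by its integral over $[s-1,s]$ for integers $s\le s_0$, and over $[s,s+1]$ for integers $s>s_0$. Exactly one unit interval of $[0,r+1]$ is left out. Hence

$$\log|q(\zeta)|\le\log(2t)+\int_0^\infty\beta-\int_{r+1}^\infty\beta.$$

For $w>0$, integration by parts gives $\int_0^\infty\log(1+ws^{-\alpha})\,ds=\pi w^\rho/\sin\pi\rho$. The identity extends analytically to $w\notin(-\infty,0]$. Take $w=-\zeta$. Since $\pi/2+1/t\le\rho(\pi-\vartheta)\le\pi$,

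$$\int_0^\infty\beta=\frac{\pi|\zeta|^\rho\cos(\rho(\pi-\vartheta))}{\sin\pi\rho}\le-\frac{2z^\rho}t.$$

For $s\ge r$ we have $\beta(s)\ge\log(1-zs^{-\alpha})\ge-2zs^{-\alpha}$. Thus

$$-\int_{r+1}^\infty\beta\le4z^\rho(z^\rho/r)^{\alpha-1}\le4z^\rho(8t)^{1-\alpha}\le\frac{z^\rho}t,$$

where the last step uses $(8t)^{2-\alpha}=(8t)^{4/(t+2)}\le2$. As $z^\rho\ge\sqrt z$, the lemma follows. □

We now define the kernel. The function $\kappa=k^{1/m}$ is again Gaussian, so $\kappa(x,y)=\langle\psi(x),\psi(y)\rangle$ for some feature map $\psi$. Put

$$\chi(x,x')=\frac1g\sum_{l=1}^g\psi(x)^{\otimes(l-1)}\otimes\psi(x')\otimes\psi(x)^{\otimes(g-l)},$$

$$\Psi(\mathcal X)=\sum_i\bigotimes_{s=1}^r\Big(\psi(x_i)^{\otimes tg}-\frac G{ns^\alpha}\sum_{i'}\chi(x_i,x_{i'})^{\otimes t}\Big)^{\otimes2},$$

$$L(\mathcal X,\mathcal Y)=4\langle\Psi(\mathcal X),\Psi(\mathcal Y)\rangle+\frac1GK_S(\mathcal X,\mathcal Y). \tag{7}$$

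This kernel is Mercer by construction.

**Proposition 2.** *If $2^{m+1}G\le n$, the kernel (7) satisfies*

$$K_M\le L\le\frac{Ct^6n}G\,K_M$$

*on all images with at most $n$ features, in every dimension.*

*Proof.* Write $k_{ij}=k(x_i,y_j)$ and $\kappa_{ij}=\kappa(x_i,y_j)$. For a fixed pair $(i,j)$, define

$$U_{i'}=\frac{\kappa_{i'j}}{\kappa_{ij}},\qquad U'_{j'}=\frac{\kappa_{ij'}}{\kappa_{ij}},\qquad V_{i'j'}=\frac{\kappa_{i'j'}}{\kappa_{ij}},$$

$$u=\frac1n\sum_{i'}U_{i'}^t,\qquad u'=\frac1n\sum_{j'}(U'_{j'})^t,\qquad v=\frac1{n^2}\sum_{i',j'}V_{i'j'}^t,$$

$$w=\frac1{n^2}\sum_{i',j'}\Big[\Big(1-\frac1g\Big)U_{i'}U'_{j'}+\frac1gV_{i'j'}\Big]^t.$$

Separating equal and unequal positions $l$ shows that $\langle\chi(x_i,x_{i'}),\chi(y_j,y_{j'})\rangle$ equals $\kappa_{ij}^g$ times the expression in square brackets. Also $\langle\chi(x_i,x_{i'}),\psi(y_j)^{\otimes g}\rangle=\kappa_{ij}^gU_{i'}$. Since $m=2rtg$, it follows that

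$$\langle\Psi(\mathcal X),\Psi(\mathcal Y)\rangle=\sum_{i,j}k_{ij}Q_{ij},\qquad Q_{ij}=\prod_{s=1}^rf_s^2,\qquad f_s=1-\frac{G(u+u')}{s^\alpha}+\frac{G^2w}{s^{2\alpha}}.$$

Let $\bar k_{i\cdot}=\frac1n\sum_{j'}k_{ij'}$, $\bar k_{\cdot j}=\frac1n\sum_{i'}k_{i'j}$ and $\bar k=K_S/n^2$. Jensen's inequality, with zero terms added for images of fewer than $n$ features, gives

$$k_{ij}u^{m/t}\le\bar k_{\cdot j},\qquad k_{ij}(u')^{m/t}\le\bar k_{i\cdot},\qquad k_{ij}v^{m/t}\le\bar k. \tag{8}$$

*Lower estimate.* Consider a pair in an optimal matching. If $u,u'\le1/(12G)$, then $f_s\ge1-s^{-\alpha}/6$. So $\prod_sf_s\ge1/2$ and $4k_{ij}Q_{ij}\ge k_{ij}$.

Otherwise $\max(u,u')\ge2^{-t}$, and (8) gives $k_{ij}\le2^m(\bar k_{i\cdot}+\bar k_{\cdot j})$. The matched pairs of this second kind have total weight at most $2^{m+1}K_S/n\le K_S/G$. Since all $Q_{ij}$ are nonnegative, $L\ge K_M$.

For the upper estimate we split the pairs according to $\omega=\max(u,u',v)$.

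*Pairs with $\omega>2$.* Convexity gives $w\le\max(uu',v)\le\omega^2$. Hence $|f_s|\le(1+G\omega)^2\le\omega^{t+4}$, and

$$GQ_{ij}\le\omega^{t+2r(t+4)}\le\omega^{2rg}=\omega^{m/t}.$$

By (8), these pairs contribute at most $3K_S/G$ to $\sum k_{ij}Q_{ij}$.

*Pairs with $\omega\le2$.* Put $p=(uu')^{1/t}\le2$. Positivity of the terms and Minkowski's inequality give

$$(1-1/g)p\le w^{1/t}\le p+2/g.$$

Let $\bar p=\max(p,1/2)$, so that $p+2/g\le\bar p(1+4/g)$. By the mean value theorem and $(1+4/g)^t\le2$,

$$|w-uu'|\le\frac{2t}g\Big(p+\frac2g\Big)^{t-1}\le\frac{8t}g\,\bar p^{\,t}\le\frac{uu'+G^{-2}}{t^2}.$$

With $z=Gu$ and $z'=Gu'$, this implies $|G^2w-zz'|\le(1+z)(1+z')/t^2$. Cauchy–Schwarz in $\mathbb R^2$ then yields

$$|f_s|\le\Big|1-\frac z{s^\alpha}\Big|\Big|1-\frac{z'}{s^\alpha}\Big|+\frac{1+z}{ts^\alpha}\cdot\frac{1+z'}{ts^\alpha}\le\Big|1-\frac{\zeta(z)}{s^\alpha}\Big|\Big|1-\frac{\zeta(z')}{s^\alpha}\Big|.$$

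By Lemma 2,

$$Q_{ij}\le Ct^4e^{-2(\sqrt z+\sqrt{z'})/t}\le\frac{Ct^6}{\max(z,z')}=\frac{Ct^6n}G\,\pi_{ij},$$

where

$$\pi_{ij}=\min\Big(\frac{\kappa_{ij}^t}{\sum_{i'}\kappa_{i'j}^t},\ \frac{\kappa_{ij}^t}{\sum_{j'}\kappa_{ij'}^t}\Big).$$

All row and column sums of $(\pi_{ij})$ are at most 1. By Birkhoff's theorem this matrix is a convex combination of partial matchings, so $\sum\pi_{ij}k_{ij}\le K_M$.

Altogether $L\le(4Ct^6n/G)K_M+13K_S/G$, and (1) completes the proof. □

## 4 Results

Throughout this section, $\sigma>0$ is arbitrary and fixed.

**Theorem 1.** *For all sufficiently large $n$,*

$$c\,\frac n{\log^2n}\le D(n)\le C\,\frac{n(\log\log n)^{16}}{\log^2n}.$$

*The lower bound holds on images with exactly $n$ features in dimension $\lceil4n^4\log^3n\rceil$.*

*Proof.* For the lower bound, apply Proposition 1 with $H=J=1$, $N=n$ and $\Delta=\log n$.

For the upper bound, take the largest integer $t$ with $400t^52^{t/4}\le\log n$. Then $t=\Theta(\log\log n)$ and $m\le\log n$, so $2^{m+1}G\le n$ for large $n$. Maximality of $t$ gives $G\ge c\log^2n/t^{10}$. Apply Proposition 2. □

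The hard images in Theorem 1 have a large dimension and some extremely small scores. Taking many small blocks makes the dimension logarithmic and the scores inverse polynomial, at little cost in the exponent.

**Theorem 2.** *For each $0<\gamma<1$ there is $C=C(\gamma)$ with the following property. For all sufficiently large $n$, there is a list of at most $n^C$ images, each with exactly $n$ features in dimension at most $C\log n$, on which $K_M\ge n^{-C}$ and no Mercer kernel has distortion at most $n^{1-\gamma}$.*

*Proof.* Put $\Delta=(3/\gamma)\log N$, and fix $N$ so large that $10^6\Delta^2\le N^{\gamma/3}$. Take $H=\lfloor\log n/\log N\rfloor$ and $J=\lceil(1-\gamma/3)H\rceil$. The conditions of §3.2 hold for $n\ge N$, and $e^{-\Delta(H-J+1)}\le N^{-H}$. By (6),

$$D\ge\tfrac12N^{(1-2\gamma/3)H}\ge\frac{n^{1-2\gamma/3}}{2N}>n^{1-\gamma}$$

for large $n$. The numbers $N,\Delta,b$ depend only on $\gamma$. Thus $d=Hb=O(\log n)$, the list has $2^{Nd}+2^d=n^{O(1)}$ members, and $K_M\ge\delta^2=n^{-O(1)}$. □

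The statistical approach of [4] asks for positivity only on the training sample. The next theorem shows that the same loss occurs there.

**Theorem 3.** *For each $0<\gamma<1$ there is $C=C(\gamma)$ with the following property. For all sufficiently large $n$, there is a distribution on images with $n$ distinct features, in dimension at most $C\log n$, such that $\ell$ i.i.d. samples $X_1,\dots,X_\ell$ satisfy the following with probability at least $1-n^Ce^{-\ell/n^C}$. Every symmetric matrix $\Gamma$ with*

$$K_M(X_i,X_j)\le\Gamma_{ij}\le n^{1-\gamma}K_M(X_i,X_j)\qquad\text{for all }i,j$$

*has an eigenvalue smaller than $-\ell/n^C$.*

*Proof.* Take the list of Theorem 2 for $\gamma/2$. Let $F$ be its length, and let $C$ exceed the constant of that theorem by 1, so that $8F\le n^C$.

Draw a member uniformly and move each feature by an independent uniform vector in a small ball. Choose the radius so that every local similarity changes by a factor between $1/2$ and $2$. The features are then distinct almost surely. By the Chernoff bound, with probability at least $1-Fe^{-\ell/8F}$ every member is drawn at least $\ell/2F$ times.

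On this event, suppose that $\Gamma+(\ell/n^C)I$ is positive semidefinite. Group the samples by the member they came from, and average the entries of each block. This gives a positive semidefinite matrix $L$ indexed by the list. The identity term adds at most $2F/n^C\le1$ to each diagonal entry, where $K_M=n$. Hence

$$\tfrac12K_M\le L\le(2n^{1-\gamma}+1)K_M.$$

The distortion is at most $4n^{1-\gamma}+2\le n^{1-\gamma/2}$ for large $n$, a contradiction. □

The matrix $\Gamma$ may depend on the whole sample. It may come from another scale parameter, another kernel or a correction of the spectrum. Lowering the scale does eventually make a given sample from this distribution diagonally dominant. But once $\ell\ge n^{C+1}$, with high probability no positive matrix is within distortion $n^{1-\gamma}$ of the original scores, and an additional ridge of up to $\ell/n^C$ does not change this.

The list in Theorem 2 must have polynomial length. Indeed, on $F$ images of $n$ features, multiplying the diagonal by $F$ gives diagonal dominance with distortion $F$. The dimension also has the right order.

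**Proposition 3.** *Fix $C>0$ and let $d=o(\log n)$. On any family of images in $\mathbb R^d$ on which $K_M\ge n^{-C}$, some Mercer kernel has distortion $n^{o(1)}$.*

*Proof.* Rescale so that $k(x,y)=e^{-\|x-y\|^2}$. Let $R^2=(C+2)\log n$, which exceeds $d$ for large $n$. Use a grid of cubes of diameter $d/R$, and let $N_p(\mathcal X)$ count the features in the cube with centre $p$. Define

$$L(\mathcal X,\mathcal Y)=\sum_{p,q}k(p,q)\min\big(N_p(\mathcal X),N_q(\mathcal Y)\big).$$

This is Mercer, because $\min(a,b)=\sum_{l\ge1}\mathbf 1_{a\ge l}\mathbf 1_{b\ge l}$ for nonnegative integers.

If two features, or their cube centres, are within distance $R$, the two corresponding values of $k$ differ by a factor of at most $e^{3d}$. Matched pairs farther apart than $R$ weigh at most $ne^{-R^2}\le K_M/2$ in total. Thus $L\ge e^{-3d}K_M/2$.

Conversely, centres farther apart than $R$ contribute at most $n^2e^{-R^2}\le K_M$ to $L$. For a fixed offset $q-p$ of length at most $R$, the terms correspond to a single matching and contribute at most $e^{3d}K_M$. Comparing volumes with the ball of radius $2R$ bounds the number of such offsets by $(9R^2/d)^d$. Both this number and $e^{3d}$ are $n^{o(1)}$. □

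## 5 Conclusion

For a Gaussian local kernel in unrestricted dimension, the best Mercer approximation of the matching kernel has worst-case distortion $n/(\log n)^{2+o(1)}$. A loss of $n^{1-\gamma}$ remains in logarithmic dimension and, for a suitable distribution, when positivity is required only on a sample of polynomial size.

These results are asymptotic and concern relative errors in the scores. They do not bound the recognition error on natural images, and the kernel (7) is meant to show sharpness rather than for practical use. Whether the power of $\log\log n$ in Theorem 1 can be removed remains open.
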